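\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}

\title{Which states of the multitasking network are equilibria?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multitasking associative network stores $P$ patterns in which a fraction $d$ of the entries is blank. Its phase diagram has so far been drawn by testing local stability. We ask which of its states minimize the free energy globally, however many patterns are stored. We prove that the parallel state is the ground state for every $P$ if and only if $d\le1/2$. For $d<1/2$ and noise level $T$, every equilibrium lies within $O(T)$ of a parallel state, uniformly in $P$. Both facts come from a sharp inequality for the overlaps, obtained by reading the patterns as voters in a three-candidate election with ties. We then show that spurious states can be equilibria too: for every $p$, even or odd, there is an open set of $(d,T)$ where the network selects a symmetric mixture of exactly $p$ patterns, for all $P\ge p$. At each fixed $0<T<1/3$ these mixtures form a staircase of first-order transitions, whose positions we compute asymptotically.
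\end{abstract}

\section{Introduction}

In the Hopfield model \cite{Hopfield} at low storage, the equilibria are simple. Amit, Gutfreund and Sompolinsky \cite{AGS} found that below the critical noise the global minima of the free energy are the pure states, while mixtures of patterns are at best metastable. A large family of such mixtures was recently constructed rigorously by Gayrard \cite{Gayrard}.

Blank entries change the picture, since one pattern no longer determines every neuron. The resulting multitasking network was introduced in \cite{PRL}, and Agliari, Barra, Galluzzi and Isopi \cite{ABGI} mapped the regions where its pure, parallel and symmetric states are locally stable. Bartolucci and Annibale \cite{BA} studied linear stability under the dynamics, and later work extended the model to learning from examples \cite{Learning} and to three-state neurons \cite{BEG}.

Local stability does not say which state the Gibbs measure selects. The parallel state is described as the energy minimum at mild dilution in \cite{PRL,ABGI,Learning}, on the strength of a greedy construction, comparisons with particular competitors, and simulations. We know of no proof that covers all competitors. Symmetric mixtures that leave out some stored patterns have been treated as remnants of the undiluted model: in \cite{ABGI} the odd ones are found to be stable only at small dilution.

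Here we ask which of these states remain equilibria when the network is offered arbitrarily many further patterns. For the parallel state at zero noise we find the exact range of dilutions, and we control the effect of noise uniformly in the number of patterns. For symmetric mixtures the answer is that every size occurs. The regions concerned lie just below $d=2/3$, so they also correct the stability picture just recalled.

Section 2 sets up the model, states the results and proves the overlap inequality. Section 3 deals with the parallel state and Section 4 with symmetric mixtures. Section 5 gives some consequences and lists what is left open.

\section{The multitasking network and its equilibria}

Take $N$ neurons $\sigma_i=\pm1$ and $P$ patterns with independent entries,
\begin{equation}\label{law}
\mathbb P(\xi_i^\mu=0)=d,\qquad \mathbb P(\xi_i^\mu=1)=\mathbb P(\xi_i^\mu=-1)=q/2,\qquad q=1-d .
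\end{equation}
In terms of the overlaps $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$, the Hebbian energy is $-\frac N2|m|^2+O(P)$, where $|\cdot|$ is the Euclidean norm. At noise $T=1/\beta$ and as $N\to\infty$, the free energy per neuron is the minimum over $m\in\mathbb R^P$ of
\begin{equation}\label{f}
f(m)=\tfrac12|m|^2-T\,\E\ln 2\cosh(\beta\, m\cdot\xi),
\end{equation}
where $\xi=(\xi^1,\dots,\xi^P)$ has independent entries with law \eqref{law}; see \cite{ABGI}. At $T=0$ this reads $f(m)=\frac12|m|^2-\E|m\cdot\xi|$.

An \emph{equilibrium} is a global minimizer of $f$. Since $f$ is invariant under permutations and sign changes, it suffices to describe the \emph{ordered} equilibria, those with $m_1\ge\dots\ge m_P\ge0$.

A \emph{rule} is a function $\sigma:\{-1,0,1\}^P\to[-1,1]$. It prescribes the mean activity of a neuron given its pattern entries, and its overlap is $m(\sigma)=\E[\xi\,\sigma(\xi)]$. Let $S(r)=-r\ln r-(1-r)\ln(1-r)$. From $T\ln2\cosh\beta z=\max_{|y|\le1}\{yz+TS(\frac{1-y}2)\}$ we obtain
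\[
f(m)=\min_\sigma\Big\{\tfrac12|m-m(\sigma)|^2-\mathcal A(\sigma)\Big\},\qquad
\mathcal A(\sigma)=\tfrac12|m(\sigma)|^2+T\,\E S\big(\tfrac{1-\sigma}2\big).
\]
Hence the equilibria are the overlaps of the maximizers of $\mathcal A$. Moreover, for every equilibrium $m$,
\begin{equation}\label{dual}
\sigma=\tanh(\beta\,m\cdot\xi)\quad\text{maximizes }\mathcal A\text{ and satisfies } m(\sigma)=m .
\end{equation}
At $T=0$ this rule is $\sign(m\cdot\xi)$, with $\sign0=0$. Bessel's inequality gives $|m(\sigma)|\le1$ for every rule.

Let $\tau$ be the first index with $\xi^\tau\ne0$. The \emph{parallel rule} is $\sigma^*(\xi)=\xi^\tau$, with $\sigma^*(0)=0$. Its overlap is the \emph{parallel state} $h$, also called hierarchical:
\[
h_k=\mathbb P(\tau=k)=qd^{k-1},\qquad |h|^2=\frac{q\,(1-d^{2P})}{1+d}.
\]
A \emph{$p$-mixture} is a vector with exactly $p$ nonzero entries, all of the same modulus.

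Our first result bounds the overlaps that can be reached simultaneously. In this statement each pattern may have its own dilution.

\begin{theorem}\label{T1}
Let pattern $\mu$ have dilution $d_\mu\in[0,1/2]$. Every rule satisfies
\begin{equation}\label{ineq}
\sum_{\mu=1}^P\frac{1+d_\mu}{1-d_\mu}\,m_\mu(\sigma)^2\le1-\prod_{\mu=1}^Pd_\mu^2 .
\end{equation}
The parallel rule attains equality, in whatever order the patterns are listed.
\end{theorem}

\begin{theorem}\label{T2}
(a) Let $T=0$. If $0<d\le1/2$, then $h$ is the only ordered equilibrium, for every $P$. If $1/2<d<1$, then $h$ is not an equilibrium for large $P$.

(b) Let $0<d<1/2$. There is $C=C(d)$ such that, for all $P$ and all $T>0$, every ordered equilibrium satisfies
\[
|m-h|\le CT,\qquad |m_k-h_k|\le CT\,e^{-(1-2d)d^{k-1}/T}\quad(1\le k\le P).
\]
For $T\le1$, the number of overlaps larger than $T$ is $\min\{P,\ln T/\ln d\}+O(1)$, with an error bound depending only on $d$.
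\end{theorem}

The negative half of (a) already follows from the loss of local stability found in \cite{PRL,ABGI}.

For the last result put
\[
\delta=\frac23-d,\qquad \nu(dt)=\frac{dt}{t\sinh(\pi t/2)}\quad\text{on }(0,\infty).
\]
We shall see that $\int t^2d\nu=1$. So for $0<T\le1/3$ there is a unique $s_*=s_*(T)\ge0$ with $\int t^2e^{-s_*t^2/6}d\nu=3T$. Set $I_k=\int t^ke^{-s_*t^2/6}d\nu$.

\begin{theorem}\label{T3}
(a) For every $p\ge1$ there is a nonempty open set of $(d,T)$ on which, for all $P\ge p$, every equilibrium is a $p$-mixture.

(b) Fix $0<T<1/3$. There are an integer $p_0$ and numbers $\delta_{p_0}>\delta_{p_0+1}>\dots>0$, independent of $P$, with the following properties. If $p>p_0$, $P\ge p_0$ and $\delta_p<\delta<\delta_{p-1}$, the ordered equilibrium is unique and is a $\min(p,P)$-mixture. If $P>p>p_0$, the derivative of $\min f$ in $d$ jumps at $\delta=\delta_p$. Finally,
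\begin{equation}\label{steps}
\delta_p=\frac{2s_*I_6}{135\,I_4}\,\frac1p+O(p^{-2}).
\end{equation}
\end{theorem}

The value $2/3$ is itself expected. The fourth cumulant of \eqref{law} changes sign there, and the role of the fourth moment near the critical noise goes back to \cite{AGS}. Theorem \ref{T3} concerns the phases that appear next to this value.

\subsection{Bounding the overlaps through a three-way coupling}

We adapt Kalai's Fourier proof of Arrow's theorem \cite{Kalai}, which corresponds to $d=0$. Each pattern is a voter, a blank entry is a tie between two candidates, and the parallel rule is a serial dictatorship, a familiar object in social choice \cite{Gevers}. The new ingredient is a law of ballots for which Kalai's argument stays sharp in the presence of ties.

Independently for each $\mu$, draw $Z_\mu=(\xi^\mu,\eta^\mu,\zeta^\mu)$ as follows, omitting the index $\mu$ on $d$ and $q$:
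\begin{equation}\label{coupling}
\begin{array}{ll}
(0,0,0)&\text{with probability } d^2,\\
\text{each of the six permutations of }(1,-1,0)&\text{with probability } dq/2,\\
\text{each of the six permutations of }\pm(1,1,-1)&\text{with probability } q(1-2d)/6.
\end{array}
\end{equation}
These numbers add up to one, and they are nonnegative because $d\le1/2$. The law is exchangeable and symmetric, with marginals \eqref{law}.

Given $\xi^\mu=0$, the entry $\eta^\mu$ has law \eqref{law}. Given $\xi^\mu=1$, it equals $1,0,-1$ with probabilities $\frac{1-2d}3,\,d,\,\frac{2-d}3$. Thus the pair $(\xi^\mu,\eta^\mu)$ has density
\[
1-\rho_\mu\,\xi^\mu\eta^\mu/q_\mu,\qquad \rho_\mu=(1+d_\mu)/3,
\]
with respect to the product of its marginals.

For $A\subseteq\{1,\dots,P\}$ let $\chi_A=\prod_{\mu\in A}\xi^\mu/\sqrt{q_\mu}$. These functions are orthonormal. Put $\hat u(A)=\E[u\chi_A]$ and $\rho_A=\prod_{\mu\in A}\rho_\mu$. Multiplying the densities gives, for all functions $u$ and $v$,
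\begin{equation}\label{corr}
\E[u(\xi)v(\eta)]=\sum_A(-1)^{|A|}\rho_A\,\hat u(A)\hat v(A).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Replacing $\sigma$ by its odd part does not change $m(\sigma)$, so assume that $\sigma$ is odd. Write $\sigma,\sigma',\sigma''$ for its values at $\xi,\eta,\zeta$, and set
\begin{align}
\Lambda&=1+\sigma\sigma'+\sigma'\sigma''+\sigma''\sigma\notag\\
&=\tfrac12(1+\sigma)(1+\sigma')(1+\sigma'')+\tfrac12(1-\sigma)(1-\sigma')(1-\sigma'')\ge0.\label{Lam}
\end{align}
By \eqref{corr}, $\E\Lambda=1-3\sum_{|A|\text{ odd}}\rho_A\hat\sigma(A)^2$. The event $Z=0$, on which every $Z_\mu$ vanishes, has probability $\prod d_\mu^2$, and there $\Lambda=1$. Since $\hat\sigma(\{\mu\})=m_\mu(\sigma)/\sqrt{q_\mu}$, we get
\begin{equation}\label{key}
1-\prod_\mu d_\mu^2-\sum_\mu\frac{1+d_\mu}{1-d_\mu}m_\mu(\sigma)^2
=\E[\Lambda;Z\ne0]+3\sum_{|A|\ge3}\rho_A\hat\sigma(A)^2 .
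\end{equation}
The right side is nonnegative, which proves \eqref{ineq}. For the parallel rule, the $\mu$-th term in \eqref{ineq} is $(1-d_\mu^2)\prod_{j<\mu}d_j^2$, and the sum telescopes.
\end{proof}

\section{The parallel state}

In Sections 3 and 4 all dilutions equal $d$. The left side of \eqref{key} is then $\frac{1+d}q\big(|h|^2-|m(\sigma)|^2\big)$. In this section $\rho=(1+d)/3$, and $c,C$ are positive constants that depend only on $d$.

\subsection{The cost of leaving the hierarchy}

We first show that disagreement with the leading pattern makes $\Lambda$ large on average. The statement is in the spirit of the quantitative Arrow theorems \cite{Kalai,Keller}, but the proof does not use them. For an ordered vector $a$ and the rule $\sigma=\tanh(a\cdot\xi)$, define
\[
r(a)=\tfrac12\E[1-\sigma\mid\xi^1=1],\qquad Q(a)=\E[\Lambda\mid Z_1=(1,1,-1)].
\]

\begin{lemma}\label{rigid}
If $0<d<1/2$, then $Q(a)\ge c\,r(a)$ for all ordered vectors $a$ of any length.
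\end{lemma}

\begin{proof}
\emph{Step 1: a bound for small $r$.} Let $u(y)=\frac12(1-\sigma(1,y))$, so that $0\le u\le1$ and $\E u=r$. In this step $\xi,\eta,\zeta$ stand for the entries of index at least two. As $\sigma$ is odd, $\frac12(1+\sigma(-1,y))=u(-y)$. Keeping the first product in \eqref{Lam} and using \eqref{corr},
\[
Q\ge4\,\E\big[(1-u(\xi)-u(\eta))\,u(-\zeta)\big]=4\Big(r-2\sum_A\rho^{|A|}\hat u(A)^2\Big).
\]
We have $\hat u(\emptyset)=r$, and Bessel's inequality gives $\sum_A\hat u(A)^2\le r$. Applied to the odd part of $u$, it gives
\[
\sum_{|A|\text{ odd}}\hat u(A)^2\le\tfrac12\E[u(\xi)^2-u(\xi)u(-\xi)]\le r/2 .
\]
Hence $\sum_A\rho^{|A|}\hat u(A)^2\le(1-\rho^2)r^2+(\rho-\rho^2)r/2+\rho^2r$, and so
\begin{equation}\label{smallr}
Q\ge4r\,\big[1-\rho-\rho^2-2(1-\rho^2)r\big].
\end{equation}
The bracket decreases in $r$. At $r=q/4=(2-3\rho)/4$ it equals $\rho(1-3\rho^2)/2>0$.

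Suppose now that the lemma fails. Then $Q/r\to0$ along a sequence of ordered vectors $a$, and in particular $Q\to0$. We shall deduce that $\limsup r\le q/4$ along a subsequence, which contradicts \eqref{smallr}.

\emph{Step 2: the limiting direction.} We must have $|a|\to\infty$. Otherwise, along a subsequence, Chebyshev's inequality keeps the three fields $a\cdot\xi,a\cdot\eta,a\cdot\zeta$ in a fixed interval with conditional probability at least $1/2$, and there \eqref{Lam} is bounded below.

Pad the vectors with zeros and pass to a subsequence on which $a/|a|\to b$ coordinatewise. Since $a_\mu/|a|\le\mu^{-1/2}$, Lindeberg's theorem applies to the far coordinates. Given $Z_1=(1,1,-1)$, the three fields divided by $|a|$ therefore converge in law to
\[
W=b_1(1,1,-1)+\sum_{\mu\ge2}b_\mu Z_\mu+\sqrt{1-|b|^2}\;\mathcal G,
\]
where $\mathcal G$ is an independent centered Gaussian vector with the covariance of $Z_\mu$.

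When all three fields are positive, $\Lambda\ge1$. So $Q\to0$ and the portmanteau theorem imply
\begin{equation}\label{nopar}
\mathbb P\big(W\in(0,\infty)^3\big)=0 .
\end{equation}
The covariance of $\mathcal G$ has eigenvalues $q(1+\rho)$ and $q(1-2\rho)$, both positive. Thus \eqref{nopar} forces $|b|=1$. In particular $b_1>0$ and $a/|a|\to b$ in $\ell^2$.

\emph{Step 3: $b_1\ge\sum_{\mu\ge2}b_\mu$.} If not, take the least $K$ with $b_2+\dots+b_K>b_1$. With positive probability, $Z_\mu=(1,-1,1)$ for even $\mu$ and $Z_\mu=(-1,1,1)$ for odd $\mu$, for $2\le\mu\le K$. The first $K$ terms of $W$ then add up to
\[
(b_1+t,\;b_1-t,\;b_2+\dots+b_K-b_1),\qquad t=b_2-b_3+\dots\pm b_K\in[0,b_2].
\]
Here $t<b_1$: either $b_2<b_1$, or else $K=3$ and $b_3>0$. So all three coordinates are positive. The rest of the series is independent of these terms and is arbitrarily small with positive probability. To see this, require $Z_\mu=0$ on a long finite stretch and apply Chebyshev's inequality beyond it. This contradicts \eqref{nopar}.

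\emph{Step 4: conclusion.} Since $b$ is ordered and $b_1>0$, Step 3 gives $b_1-\sum_{\mu\ge3}b_\mu>0$. Hence, given $\xi^1=1$ and $\xi^2\ne-1$, the field $a\cdot\xi$ tends to $+\infty$ in probability. Given $\xi^1=1$ and $\xi^2=-1$, it equals $a_1-a_2\ge0$ plus a symmetric variable, so $\sigma$ has nonnegative conditional mean. Therefore $\limsup r\le\frac q2\cdot\frac12$, as required.
\end{proof}

For an odd rule let $r_j=\frac12\E[1-\sigma\sigma^*\mid\tau=j]$. If $\sigma=\tanh(a\cdot\xi)$ with $a$ ordered, then $r_j=r(a_j,\dots,a_P)$. The events
\[
\{Z_1=\dots=Z_{j-1}=0,\ Z_j=(1,1,-1)\},\qquad 1\le j\le P,
\]
are disjoint and have probabilities $d^{2(j-1)}q(1-2d)/6$. On the $j$-th of them the conditional mean of $\Lambda$ is $Q(a_j,\dots,a_P)$. So \eqref{key} and Lemma \ref{rigid} give, for $0<d<1/2$,
\begin{equation}\label{gap}
|h|^2-|m(\sigma)|^2\ge c\sum_jh_j^2\,r_j .
\end{equation}
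Replacing $a$ by $\lambda a$ and letting $\lambda\to\infty$ extends this to $\sigma=\sign(a\cdot\xi)$.

\subsection{The noiseless case}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Let $d\le1/2$. By Theorem \ref{T1}, $\sigma^*$ maximizes $\mathcal A$, so $h$ is an equilibrium. Let $m$ be any ordered equilibrium and let $\sigma=\sign(m\cdot\xi)$. By \eqref{dual}, $m(\sigma)=m$ and $|m|=|h|$. If $d<1/2$, then \eqref{gap} gives $r_j=0$ for all $j$. Hence $\sigma=\sigma^*$ and $m=h$.

If $d=1/2$, then \eqref{key} gives $\hat\sigma(A)=0$ unless $|A|=1$. Since now $\rho=q$, formula \eqref{corr} yields $\E[\sigma(\eta)\mid\xi]=-m\cdot\xi$. Choose $\xi$ equal to $-1$ in the first $k$ places and to $0$ elsewhere. With conditional probability $2^{-k}$ the first $k$ entries of $\eta$ vanish. On that event $\eta$ is symmetric, so $\sigma(\eta)$ has mean zero. Thus
\[
m_1+\dots+m_k\le1-2^{-k}=h_1+\dots+h_k\qquad(1\le k\le P).
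\]
As $m$ is ordered, summation by parts gives $|m|^2\le m\cdot h$. Together with $|m|=|h|$, this forces $m=h$.

For the converse, reverse $\sigma^*$ at the two points $\pm y$, where $y=(1,-1,\dots,-1)$. Each has probability $w=(q/2)^P$. The overlap becomes $h-4wy$, and its squared norm changes by
\begin{equation}\label{flip}
8w\,\big[2Pw-(1-2d+d^P)\big].
\end{equation}
For $d>1/2$ this is positive when $P$ is large.
\end{proof}

For $P\ge3$, local stability is lost at the root $d_c(P)\in(1/2,1)$ of $1-2d+d^P$ \cite{ABGI}. By \eqref{flip}, the parallel state stops being the ground state strictly before $d_c(P)$. By Theorem \ref{T2}(a), it can be stable without being the ground state only in the window $(1/2,d_c(P))$, which is exponentially small in $P$.

\subsection{The effect of fast noise}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Let $m$ be an ordered equilibrium and $\sigma=\tanh(\beta m\cdot\xi)$. Put
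\[
X=\sum_jh_j^2r_j,\qquad Y=\sum_jh_jr_j^{3/4}.
\]
By \eqref{dual}, $\mathcal A(\sigma)\ge\mathcal A(\sigma^*)$. The two rules have the same entropy at $\xi=0$, and $\sigma^*$ has none elsewhere. The function $S$ is concave, symmetric about $1/2$, and satisfies $S(r)\le Cr^{3/4}$. With \eqref{gap} we obtain
\[
cX\le|h|^2-|m|^2\le2T\sum_jh_jS(r_j)\le CTY .
\]
On the other hand $r_j\le\min(1,X/h_j^2)$ and $h_j$ is geometric, so
\[
Y\le\sum_{h_j\le\sqrt X}h_j+X^{3/4}\sum_{h_j>\sqrt X}h_j^{-1/2}\le C\sqrt X .
\]
Hence $Y^2\le CTY$, that is, $Y\le CT$.

Given $\tau=j$, the entries of $\xi$ are independent, symmetric and bounded by one. So $\E[(v\cdot\xi)^4\mid\tau=j]\le3$ for every unit vector $v$. Also, $|\sigma-\sigma^*|/2$ lies in $[0,1]$ and has conditional mean $r_j$. With $\Delta=m-h$, H\"older's inequality gives
\[
v\cdot\Delta=\sum_jh_j\,\E[(\sigma-\sigma^*)\,v\cdot\xi\mid\tau=j]\le2\cdot3^{1/4}\,Y .
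\]
This proves $|\Delta|\le CT$.

Next let $\gamma=1-2d$. If $\tau=j$ and $\xi^j=1$, then $h\cdot\xi\ge\gamma d^{j-1}$. Using $\frac12(1-\tanh z)\le e^{-2z}$ and $\E e^{z\xi^\mu}\le e^{z^2/2}$, we find
\[
r_j\le\exp\big(-2\beta\gamma d^{j-1}+2\beta|\Delta|+2\beta^2|\Delta|^2\big)\le Ce^{-2\beta\gamma d^{j-1}} .
\]
Now $\xi^k=0$ when $\tau>k$, and $h_j=d^{j-1}-d^j$. Therefore
\[
|\Delta_k|\le2\sum_{j\le k}h_jr_j\le Ce^{-\beta\gamma d^{k-1}}\int_0^1e^{-\beta\gamma y}\,dy\le CTe^{-\beta\gamma d^{k-1}} .
\]

Finally, fix $C$ with $|\Delta|\le CT$. Every $k$ with $h_k>(C+1)T$ has $m_k>T$. At most $4C^2$ indices have both $h_k\le T/2$ and $m_k>T$. Since $h_k=qd^{k-1}$, the stated count follows.
\end{proof}

\section{Symmetric mixtures as equilibria}

\subsection{The free energy in Fourier form}

As in Haagerup's work on the Khinchin inequality \cite{Haagerup}, we use an integral representation that turns the sum of patterns into a product. Integrating the classical formula $\cosh^{-2}z=\int t^2\cos(zt)\,d\nu$ twice gives
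\[
\ln\cosh z=\int(1-\cos zt)\,d\nu .
\]
Comparing Taylor coefficients, $\int t^kd\nu=1,2,16$ for $k=2,4,6$.

Assume $|\delta|\le1/12$ and put $g(v)=-\ln(d+q\cos\sqrt v)\ge0$. The argument of the logarithm is at least $1/6$. Hence $g$ and all its derivatives in $(v,\delta)$ are bounded on $v\ge0$, and $g(v)\le Cv$. Since $\nu$ has an exponential tail, these bounds justify all limits and derivatives taken under the integral sign below. Taylor's formula gives
\begin{equation}\label{taylor}
g(v)=\frac q2v+\frac{q\delta}8v^2+\frac{q(1-15q+30q^2)}{720}v^3+O(v^4),
\end{equation}
and the cubic coefficient equals $-1/3240$ at $\delta=0$.

Set $x_\mu=(\beta m_\mu)^2$, $s=\sum_\mu x_\mu$ and $\Gamma(t)=\sum_\mu g(x_\mu t^2)$. Then $-\beta f-\ln2$ equals
\[
\Phi(x)=\int\big(1-e^{-\Gamma(t)}\big)\,d\nu-\frac{Ts}2,
\]
and equilibria correspond to maximizers of $\Phi$ on $[0,\infty)^P$. Given a maximizer $x$, keep its $\Gamma$ fixed and define
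\[
V(y)=\int t^2g'(yt^2)\,e^{-\Gamma(t)}\,d\nu-\frac T2 .
\]
The first- and second-order conditions for a maximum are
\begin{gather}
V(x_\mu)=0\quad\text{whenever }x_\mu>0,\label{first}\\
\sum_\mu b_\mu^2V'(x_\mu)\le\int t^4\Big(\sum_\mu b_\mu g'(x_\mu t^2)\Big)^2e^{-\Gamma}d\nu ,\label{second}
\end{gather}
the latter for every $b$ supported on the positive coordinates of $x$.

\begin{lemma}\label{loc}
Consider a sequence of parameters with $\delta\to0$ and $T\to T_0\in(0,1/3]$. If $T_0<1/3$, assume also that $P\to\infty$. Then any maximizers satisfy $s\to s_*(T_0)$ and $\max_\mu x_\mu\to0$.
\end{lemma}

\begin{proof}
Let $g_0$ be $g$ at $\delta=0$. The function $z-3\sin z/(2+\cos z)$ has derivative $(1-\cos z)^2/(2+\cos z)^2$, so it is positive for $z>0$. This says that $g_0'(v)<1/6$, and hence $g_0(v)<v/6$, for $v>0$. Also $|g-g_0|\le C|\delta|v$.

The function $\Phi_0(s)=\int(1-e^{-st^2/6})d\nu-T_0s/2$ is strictly concave on $[0,\infty)$, with maximum at $s_*=s_*(T_0)$. The trial vector $x_\mu=s_*/P$ shows that $\liminf\max\Phi\ge\Phi_0(s_*)$.

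Maximizers have $s\le\beta^2$. Take any subsequence with $s\to\bar s$ and $\max x_\mu\to\bar x$. Bounding $g_0(v)$ by $v/6$ on all coordinates but the largest, we get
\[
\limsup\Phi(x)\le\int\Big(1-e^{-g_0(\bar xt^2)-(\bar s-\bar x)t^2/6}\Big)d\nu-\frac{T_0\bar s}2\le\Phi_0(\bar s).
\]
The last inequality is strict if $\bar x>0$. So $\bar x=0$ and $\bar s=s_*$.
\end{proof}

\subsection{Every mixture occurs}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
Fix $p$ and write $\varepsilon=q-T$. Take any sequence of parameters with
\begin{equation}\label{ray}
\varepsilon\downarrow0,\qquad \frac\delta\varepsilon\to\frac{16}{15p},\qquad P\ge p,
\end{equation}
and any maximizers $x$. All error terms below are uniform in $P$.

Since $\partial_\mu\Phi(0)=\varepsilon/2>0$, we have $s>0$, and Lemma \ref{loc} gives $s\to0$. By \eqref{taylor}, $e^{-\Gamma}=1-qst^2/2+O(s^2t^4)$. So \eqref{first} reads $0=\varepsilon/2-q^2s/2+o(s)$, and therefore
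\[
s\sim9\varepsilon,\qquad \delta\sim\frac{16s}{135p}.
\]

Write $x_\mu=sz_\mu$, with $\sum z_\mu=1$. Expanding $\Gamma$ about $qst^2/2$ by \eqref{taylor} gives, uniformly in $z$,
\[
\Phi(sz)=\int\big(1-e^{-qst^2/2}\big)d\nu-\frac{Ts}2+\frac{2s^3}{405}\Big[\frac2p\sum_\mu z_\mu^2-\sum_\mu z_\mu^3+o(1)\Big].
\]
The polynomial in brackets equals $p^{-2}-\sum z_\mu(z_\mu-1/p)^2$. Comparing $x$ with the $p$-mixture that has the same $s$, we get $\sum z_\mu(z_\mu-1/p)^2\to0$. Thus the $p$ largest $z_\mu$ tend to $1/p$, and the sum of the others tends to zero.

To turn this into exact equalities, use \eqref{taylor} once more:
\[
\frac{405}{2s^2}\big[V(sy)-V(0)\big]\longrightarrow\frac{4y}p-3y^2\qquad\text{in }C^1[0,1].
\]
By \eqref{first}, the left side takes a common value at all positive $z_\mu$. The limit has slope $-2/p\ne0$ at $y=1/p$, so the $p$ largest coordinates are eventually equal. It has value $p^{-2}$ at $y=1/p$ and value $0$ at $y=0$, so the other coordinates eventually vanish.

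The sequence \eqref{ray} was arbitrary. Hence there is $\theta>0$ such that every equilibrium is a $p$-mixture whenever $0<\varepsilon<\theta$, $|\delta/\varepsilon-16/(15p)|<\theta$ and $P\ge p$.
\end{proof}

\subsection{The staircase at fixed noise}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
Fix $0<T<1/3$, so that $s_*>0$.

\emph{Step 1: equilibria are mixtures.} Take maximizers along any sequence with $\delta\to0$ and $P\to\infty$. By Lemma \ref{loc}, the number of positive coordinates diverges and $\Gamma(t)\to s_*t^2/6$. Uniformly for $0\le y\le\max x_\mu$,
\[
V''(y)=\int t^6g'''(yt^2)e^{-\Gamma}d\nu\longrightarrow-\frac{I_6}{540}=:-2\kappa<0 .
\]
So $V$ is eventually strictly concave on this interval. By \eqref{first}, the positive coordinates take at most two values.

Suppose that, infinitely often, they take two values $y_1<y_2$, and put $\ell=y_2-y_1\to0$. Since $V$ vanishes at both,
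\[
V'(y_1)=(\kappa+o(1))\ell,\qquad V'(y_2)=-(\kappa+o(1))\ell .
\]
If $y_1$ occurs twice, then $b=(1,-1)$ on those two coordinates violates \eqref{second}. Otherwise $y_2$ occurs at least twice, and we take $b=(1,-\frac12,-\frac12)$ on coordinates with values $(y_1,y_2,y_2)$. The left side of \eqref{second} is then $(\kappa/2+o(1))\ell$ and the right side is $O(\ell^2)$, again a contradiction.

We conclude that, for small $|\delta|$ and large $P$, every equilibrium is an $n$-mixture for some $n$, with $(1/n,s)$ in any prescribed neighbourhood of $(0,s_*)$.

\emph{Step 2: the free energy of a mixture.} On an $n$-mixture, $\Phi$ equals $\Psi(1/n,s,\delta)$, where
\[
\Psi(u,s,\delta)=\int\Big(1-e^{-g(ust^2)/u}\Big)d\nu-\frac{Ts}2 .
\]
Because $g(ust^2)/u=st^2\int_0^1g'(\lambda ust^2)\,d\lambda$, this function is smooth up to $u=0$. At $(0,s_*,0)$ we have $\Psi_s=0$ and $\Psi_{ss}<0$. By the implicit function theorem there is a compact interval $J$, with $s_*$ in its interior, such that
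\[
G(u,\delta)=\max_{s\in J}\Psi(u,s,\delta)
\]
is smooth and attained at a unique $s$, on some box $0\le u\le\bar u$, $|\delta|\le\bar\delta$.

By \eqref{taylor}, $\Psi_u(0,s,\delta)=\frac{q\delta}8s^2\int t^4e^{-qst^2/2}d\nu$. This vanishes for all $s$ when $\delta=0$, so $\Psi_{us}(0,s_*,0)=0$. At the origin, $G_u$, $G_{u\delta}$ and $G_{uu}$ therefore equal the corresponding derivatives of $\Psi$:
\begin{equation}\label{Gder}
G_u=0,\qquad G_{u\delta}=\frac{s_*^2I_4}{24},\qquad G_{uu}=-\frac{s_*^3I_6}{1620}.
\end{equation}
Shrink the box so that $G_{uu}<0<G_{u\delta}$ throughout. By Step 1 we may then reduce $\bar\delta$ and choose $P_0$ so that the following holds for $|\delta|\le\bar\delta$ and $P\ge P_0$: the ordered equilibria correspond exactly to the integers $n\in[1/\bar u,P]$ that maximize $G(1/n,\delta)$.

\emph{Step 3: the optimal size.} Let
\[
L_n(\delta)=n(n+1)\big[G(1/n,\delta)-G(1/(n+1),\delta)\big].
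\]
This is the mean of $G_u(\cdot,\delta)$ over $[\frac1{n+1},\frac1n]$. It is strictly increasing in $n$, and $L_n'$ is bounded below by a positive constant. Moreover $L_n(0)<0$ and $L_n(0)=O(1/n)$. So for all $n\ge p_0$, with $p_0\ge P_0$ large, $L_n$ has a unique zero $\delta_n\in(0,\bar\delta)$. These zeros decrease strictly and are $O(1/n)$. By \eqref{Gder},
\[
0=L_n(\delta_n)=\frac{s_*^2I_4}{24}\,\delta_n-\frac{s_*^3I_6}{1620\,n}+O(n^{-2}),
\]
which is \eqref{steps}.

If $\delta_p<\delta<\delta_{p-1}$, then $L_n(\delta)<0$ for $n<p$ and $L_n(\delta)>0$ for $n\ge p$. Thus $G(1/n,\delta)$ increases strictly up to $n=p$ and decreases strictly afterwards. Its only maximizer among $n\le P$ is $\min(p,P)$.

At $\delta=\delta_p$ the branches $p$ and $p+1$ cross. Their slopes in $\delta$ differ by $L_p'(\delta_p)/(p(p+1))>0$, so the derivative of the free energy jumps when $P>p$.
\end{proof}

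\section{Discussion}

The multitasking network limits the number of patterns it retrieves in two different ways. For $d<1/2$ it keeps the hierarchy down to overlaps of the order of the noise, and the depth reached is $\ln T/\ln d$ up to a bounded error. Just below $d=2/3$ it gives equal weight to a number of patterns of order $1/(2/3-d)$, and it has zero overlap with all the others. Each step of this staircase has width $O(p^{-2})$, so the steps are easy to miss in a numerical scan.

Theorem \ref{T1} also reaches beyond the Hebbian energy. Put $y_\mu=\frac{1+d_\mu}{1-d_\mu}m_\mu^2$, with all $d_\mu\le1/2$. Applying \eqref{ineq} to the conditional expectation of $\sigma$ given the patterns in a set $B$ gives
\[
\sum_{\mu\in B}y_\mu\le1-\prod_{\mu\in B}d_\mu^2\qquad\text{for every }B\subseteq\{1,\dots,P\}.
\]
Together with $y\ge0$, these inequalities describe exactly the convex hull of the attainable vectors $y$. This is the greedy argument for polymatroids \cite{Edmonds}. Given a linear functional, label its coefficients so that $c_1\ge\dots\ge c_k>0$ and the others are nonpositive. The parallel rule on the first $k$ patterns saturates the constraints for $B=\{1,\dots,j\}$, $j\le k$, and so it maximizes the functional by summation by parts. Consequently every energy $-F(m_1^2,\dots,m_P^2)$, with $F$ convex and nondecreasing, has a parallel ground state. This covers weighted Hebbian couplings and the dense energies $-\sum_\mu|m_\mu|^\alpha$ with $\alpha\ge2$.

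For equal dilutions, the choice $\sigma=\sign(a\cdot\xi)$ and the Cauchy--Schwarz inequality give a sharp inequality of Khinchin type:
\[
\E|a\cdot\xi|\le\sqrt{\frac{1-d^{2P}}{1+d}}\;\big(\E(a\cdot\xi)^2\big)^{1/2}\qquad(d\le1/2),
\]
with equality for the geometric weights $a=h$. Havrilla and Tkocz \cite{HT} found the sharp inequality in the opposite direction for $d\ge1/2$. At $d=1/2$, the sum $a\cdot\xi$ is distributed as the difference of two independent copies of one variable. There the limiting constant $\sqrt{2/3}$ agrees with the classical bound on the mean difference \cite{Plackett}.

The phase diagram is still not complete. We have not determined the equilibria for $1/2<d<2/3$ away from the right endpoint, and Theorem \ref{T2}(b) does not resolve the overlaps that are of order $T$ or smaller. How the hierarchy turns into the staircase across this interval remains open.

\end{document}
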